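# Approximating the Stability Number and the Parametrized Motzkin-Straus Programs of Graphs with Bounded Least Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardoso and Luz embedded the Motzkin-Straus program in a family of quadratic programs whose optimal value $\upsilon_G(\tau)$ equals the stability number when $\tau=1$. On graphs with least eigenvalue at least $-k$, where $k\ge\tau$, a convex member of the family approximates $\upsilon_G(\tau)$ within a factor $k/\tau$. For every fixed rational $\tau\ge1$ and $\delta>0$, and all sufficiently large $k$, we give a deterministic polynomial-time algorithm with factor $(\tau/(\tau+1)^2+\delta)k$. For every integer $\tau$ we show that the constant is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This lower bound uses the Unique Games Theorem announced in 2026. In particular, on that basis, the approximation threshold of the stability number is $(1/4+o(1))k$. The algorithm rests on an inequality valid for all graphs, which improves the Motzkin-Straus bound by a factor tending to four for vectors with little weight on subgraphs of small stability number. We also show that recognizing graphs with convex-QP stability number is NP-complete, and that not every adverse graph has convex-QP stability number.

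**Keywords:** Stable sets (05C69); Graph eigenvalues (05C50); Programming involving graphs (90C35); Approximation algorithms (68W25).

## 1. Introduction

Let $G=(V(G),E(G))$ be a simple graph of order $n$, with adjacency matrix $A_G$, least eigenvalue $\lambda_{min}(A_G)$ and stability number $\alpha(G)$. We write $N(v)$ for the neighborhood of a vertex $v$, $N[T]$ for a vertex set $T$ together with all its neighbors, and $G[U]$ for the subgraph induced by $U$. The all ones vector is $\hat e$, and $x(U)=\sum_{v\in U}x_v$ for a vector $x$. For a positive integer $k$, let $\mathcal G_k$ be the class of graphs with $\lambda_{min}(A_G)\ge-k$.

The family of programs
$$(P_G(\tau))\qquad \upsilon_G(\tau)=\max_{x\ge0}f_\tau(x),\qquad f_\tau(x)=2\hat e^Tx-x^T\Big(\frac{A_G}{\tau}+I_n\Big)x,$$
was studied in (Cardoso and Luz, 2001). It is shown there that $\upsilon_G$ is nondecreasing, that the theorem of (Motzkin and Straus, 1965) amounts to $\upsilon_G(1)=\alpha(G)$, and that every optimal solution satisfies
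$$x_v=\max\{0,\,1-x(N(v))/\tau\}\qquad\forall v\in V(G).\tag{1}$$
The program is convex for $\tau\ge-\lambda_{min}(A_G)$. Its value at $\tau=-\lambda_{min}(A_G)$ is the upper bound on $\alpha(G)$ of (Luz, 1995), and the graphs attaining this bound are said to have *convex-QP stability number*. They are surveyed in (Cardoso, 2018).

The question behind this line of work is how much the convex members of the family reveal about the nonconvex ones. If $\tau\le k$, then $f_\tau(\frac\tau kx)\ge\frac\tau kf_k(x)$, and hence
$$\frac\tau k\,\upsilon_G(k)\le\upsilon_G(\tau)\le\upsilon_G(k).$$
Thus, on $\mathcal G_k$, one convex program approximates $\upsilon_G(\tau)$ within a factor $k/\tau$, and $\alpha(G)$ within a factor $k$. We know of no asymptotically better ratio in the literature. Our main result is that, for a fixed integer $\tau\ge1$ and $k\to\infty$, the best polynomial-time ratio is
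$$(\gamma(\tau)+o(1))\,k,\qquad\text{where}\quad\gamma(\tau)=\frac{\tau}{(\tau+1)^2}.$$
The upper bound (theorem 3.1) is unconditional and holds for every rational $\tau\ge1$. The lower bound (corollary 4.1) assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It uses the Unique Games Theorem, conjectured in (Khot, 2002) and proved in the preprint (OpenAI, 2026a).

The closest results concern $K_{1,k+1}$-free graphs. For their stability number, hardness with leading term $k/4$ was proved in (Lee and Manurangsi, 2024) under Khot's conjecture and in (Minzer and Zheng, 2024) without it. Matching algorithms, also for weighted graphs, appear in the preprints (arXiv:2612.06893) and (arXiv:2612.07662). These results do not settle our problem, even for $\tau=1$. A graph in $\mathcal G_k$ may contain an induced $K_{1,k^2}$, so the algorithms only guarantee a ratio of order $k^2$ on $\mathcal G_k$. Conversely, even claw-free graphs can have arbitrarily negative least eigenvalue.

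Several of our tools have precedents. Deleting closed neighborhoods while controlling a potential goes back at least to (Shearer, 1983). Our potential is a discrete relative of the entropy functional in (OpenAI, 2026b), which is attributed there to Davies. The case $\tau=1$ of inequality (7) below is the counting argument of (Goodman, 1959). Our reduction uses the conflict graphs of (Feige et al, 1996), the sampling of several constraints at a common variable from (Khot and Regev, 2008), and random sparsification as in (Lee and Manurangsi, 2024). The union bound over all labelings used in the last paper needs a smaller soundness than the Unique Games Theorem provides, so we count forests instead.

Section 2 proves the strengthened Motzkin-Straus inequality. Section 3 turns it into an algorithm which solves a sequence of convex quadratic programs. Section 4 answers two questions of Cardoso and Luz and proves the lower bound. Section 5 contains conclusions and open problems.

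## 2. A Motzkin-Straus Inequality for Spread Vectors

In this section and the next we fix $\tau\ge1$ and an integer $\ell\ge20$, and set
$$\gamma=\gamma(\tau)\le\tfrac14,\qquad\varepsilon=1/\ell,\qquad M=4^\ell.$$
Statements about polynomial time refer to fixed $\ell$ and rational data. A vertex set is *thin* if it contains no stable set of size $M$. Let
$$\Phi(y)=2\hat e^Ty-y^TA_Gy.$$
The Motzkin-Straus theorem gives $\Phi(y)-\|y\|^2\le\alpha(G)$ for $y\ge0$. Disjoint unions of large cliques show that small coordinates alone do not improve this bound. Small weight on all thin sets does.

**THEOREM 2.1.** *For every graph $G$ and every vector $y\ge0$, there exists at least one of the following:*

*a) a thin set $U$ with $y(U)>1/M$;*

*b) a vector $x\ge0$ with $\Phi(y)\le(\gamma+15\varepsilon)f_\tau(x)$, which for $\tau=1$ is the characteristic vector of a stable set.*

*One of them can be found in deterministic polynomial time.*

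We need three lemmas. They concern a nonempty graph $H$ with positive weights $z$ such that
$$z_v\le\varepsilon\quad\text{and}\quad z(N(v))\le1\qquad\forall v\in V(H).\tag{2}$$
Put $Z=z(V(H))$ and $c_{ua}=z(N(u)\cap N(a))$, and define
$$m(U)=\sum_{u\in U}\ \sum_{a\in N(u)\cap U}z_uz_a.$$
By (2), any two vertex sets satisfy
$$m(U\cup W)\le m(U)+2z(W).\tag{3}$$

A *cluster* is a pair $\sigma=(C_\sigma,J_\sigma)$ of one of two kinds. Either $C_\sigma=N(v)$ for some vertex $v$ and $J_\sigma\subseteq N(v)$ is a stable set of size $M$, or $C_\sigma=\emptyset$ and $J_\sigma$ is a single vertex.

**LEMMA 2.1.** *In polynomial time one can find either a thin set $U$ with $z(U)>\varepsilon$, or a list of clusters with coefficients $\mu_\sigma\ge0$ such that*
$$\sum_{\sigma:\,u\in J_\sigma}\mu_\sigma\le z_u\quad\forall u,\qquad\qquad\sum_\sigma\mu_\sigma|J_\sigma|\ge(1-\varepsilon)Z,\tag{4}$$
$$\sum_{\sigma:\,u\in J_\sigma,\ a\notin C_\sigma}\mu_\sigma\le z_u(1-c_{ua})\qquad\forall ua\in E(H),\tag{5}$$
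$$\sum_{\sigma:\,a\in C_\sigma}\mu_\sigma\le1/M\qquad\forall a.\tag{6}$$

*Proof.* For each vertex $v$, start with the restriction of $z$ to $N(v)$. While the support of this vector contains a stable set $J$ of size $M$, subtract from its coordinates on $J$ their minimum $\theta$, and list $(N(v),J)$ with coefficient $z_v\theta$. After at most $|V(H)|$ steps the support $U$ is thin. If $z(U)>\varepsilon$ we return $U$. Otherwise the remaining vector has sum at most $\varepsilon$. Finally, for each $u$, list $(\emptyset,\{u\})$ with coefficient $z_u(1-z(N(u)))$.

For $u\in N(v)$, the clusters created at $v$ with $u\in J_\sigma$ have total coefficient at most $z_vz_u$. The shortfall, summed over $u$, is at most $\varepsilon z_v$. This gives (4). Omitting the vertices $v\in N(u)\cap N(a)$ from the count gives (5). All the clusters created at $v$ have total coefficient at most $z_v/M$, and summing over $v\in N(a)$ gives (6). ■

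In the next two lemmas such a list is assumed to be given. Define
$$K_1=\sum_u\sum_{a\in N(u)}z_uz_a\,c_{ua}(1-c_{ua}),\qquad K_2=\sum_u\sum_{a\in N(u)}z_uz_a(1-c_{ua})^2.$$
The constant $\gamma$ comes from the identity
$$2\tau c(1-c)+(\tau-1)(1-c)^2=\tau(\tau+1)\gamma-(\tau+1)\Big(c-\frac1{\tau+1}\Big)^2.$$
Since $m(V(H))\le Z$, it implies
$$2\tau(K_1-\gamma Z)+(\tau-1)(K_2-\tau\gamma Z)\le0.\tag{7}$$
Therefore $K_1\le\gamma Z$, or else $\tau>1$ and $K_2\le\tau\gamma Z$. In the first case some stable set is cheap to remove. In the second there is a good fractional solution.

**LEMMA 2.2.** *If $K_1\le\gamma Z$, then there is a nonempty stable set $T$ with $|T|\le M$ and $m(N[T])\le(\gamma+10\varepsilon)|T|$.*

*Proof.* We have $m(N(u)\setminus C_\sigma)\le\sum_{a\in N(u)\setminus C_\sigma}z_ac_{ua}$. So (5) gives
$$\sum_\sigma\mu_\sigma\sum_{u\in J_\sigma}m(N(u)\setminus C_\sigma)\le K_1\le\gamma Z.$$
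By (4), there is a cluster $(C,J)$ for which the sets $P_u=N(u)\setminus C$ satisfy
$$\sum_{u\in J}m(P_u)\le\frac{\gamma}{1-\varepsilon}|J|\le(\gamma+\varepsilon)|J|.$$
If $J$ is a single vertex, then $C=\emptyset$, and $T=J$ works by (2) and (3). Assume that $|J|=M$.

Let $r_a=|\{u\in J:a\in P_u\}|$, so that $\sum_az_ar_a\le M$, and put $q_a(p)=\min\{1,pr_a\}$. Summing two geometric series, we obtain
$$\sum_{j=1}^{\ell}2^jq_a(2^{-j})^2\le4r_a.$$
Hence some $p\in\{2^{-1},\dots,2^{-\ell}\}$ satisfies $\sum_az_aq_a^2\le4\varepsilon pM$, where $q_a=q_a(p)$.

Include each vertex of $J$ in $T$ independently with probability $p$, and let $P=\bigcup_{u\in T}P_u$. Suppose that adjacent vertices $a,b$ lie in $P$, but no $P_u$ with $u\in T$ contains both. Then $T$ meets the two disjoint sets
$$\{u\in J:a\in P_u,\ b\notin P_u\}\quad\text{and}\quad\{u\in J:b\in P_u,\ a\notin P_u\}.$$
This has probability at most $q_aq_b\le(q_a^2+q_b^2)/2$. Using (2), we get
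$$\mathbb E\,m(P)\le p\sum_{u\in J}m(P_u)+\sum_az_aq_a^2\le(\gamma+5\varepsilon)pM.$$
Now $N[T]\subseteq P\cup C\cup T$, where $z(C)\le1\le\varepsilon pM$ and $z(T)\le\varepsilon|T|$. Since $\mathbb E|T|=pM$, (3) gives $\mathbb E\,m(N[T])\le(\gamma+9\varepsilon)\mathbb E|T|$. Some outcome therefore has $m(N[T])<(\gamma+10\varepsilon)|T|$, and this $T$ is nonempty. ■

**LEMMA 2.3.** *If $K_2\le\tau\gamma Z$, then one can find in deterministic polynomial time a vector $x\ge0$ on $V(H)$ with $(1+4\varepsilon)Z\le(\gamma+6\varepsilon)f_\tau(x)$.*

*Proof.* Select each cluster $\sigma$ independently with probability $\ell\mu_\sigma$, which is at most one by (2) and (4). For $u\in J_\sigma$, call $(\sigma,u)$ *active* if $\sigma$ is selected and $u\notin C_{\sigma'}$ for every other selected cluster $\sigma'$. Let $w_u$ be $\varepsilon$ times the number of active pairs $(\sigma,u)$. By (4) and (6),
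$$\mathbb E\,\hat e^Tw\ge(1-\ell/M)(1-\varepsilon)Z\ge(1-2\varepsilon)Z.$$
Bounding the number of active pairs by the number of selected clusters with $u\in J_\sigma$, we also have
$$\mathbb E\,w_u^2\le\varepsilon z_u+z_u^2\le2\varepsilon z_u.$$

Suppose that $ua$ is an edge and that $(\sigma,u)$ and $(\sigma',a)$ are active. Then $\sigma\ne\sigma'$, because $J_\sigma$ is stable. Consequently $a\notin C_\sigma$ and $u\notin C_{\sigma'}$. By independence and (5),
$$\mathbb E\,w_uw_a\le z_uz_a(1-c_{ua})^2.$$
It follows that $\mathbb E\,w^T(A_H/\tau+I)w\le K_2/\tau+2\varepsilon Z\le(\gamma+2\varepsilon)Z$. For $x=\frac{1-2\varepsilon}{\gamma+2\varepsilon}\,w$ this gives
$$\mathbb E f_\tau(x)\ge\frac{(1-2\varepsilon)^2}{\gamma+2\varepsilon}Z\ge\frac{1+4\varepsilon}{\gamma+6\varepsilon}Z,$$
where we used $\varepsilon\le1/20$ and $\gamma\le1/4$.

Finally, $f_\tau(x)$ is a linear combination of polynomially many indicators, each requiring that certain clusters be selected and certain others not. Their conditional probabilities are explicit products, so the method of conditional expectations finds a suitable outcome. ■

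*Proof of theorem 2.1.* If some $y_v>1/M$, return $\{v\}$. Otherwise we maintain a stable set $S$, an induced subgraph $H$ disjoint from $N[S]$, and an integer level $j_v\ge0$ for each $v\in V(H)$. Initially $S=\emptyset$, $H$ is induced by the support of $y$, and all levels are zero. With neighborhoods taken in $H$, put
$$z_v=2^{j_v}y_v,\qquad g_v=1-\varepsilon j_v-z(N(v)),\qquad F=2\sum_{v\in V(H)}(1-\varepsilon j_v)z_v-m(V(H)).$$
At the start $F=\Phi(y)$.

The terms of $F$ involving a vertex $v$ add up to $2z_vg_v$. Hence neither of the following operations decreases $F$.

- If $g_v<0$, delete $v$ from $H$.
- If $g_v\ge2\varepsilon$, increase $j_v$ by one. This replaces $2z_vg_v$ by $4z_v(g_v-\varepsilon)$.

Levels never decrease and stay below $\ell$, so at most $n\ell$ operations occur in the whole process. Apply them until none is possible. Then $0\le g_v<2\varepsilon$ and $z_v\le2^\ell/M\le\varepsilon$ for every $v$, so (2) holds. Moreover,
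$$F=2\sum_vz_vg_v+m(V(H))\le(1+4\varepsilon)Z,\tag{8}$$
and deleting a set $W$ from $H$ decreases $F$ by
$$2\sum_{v\in W}z_vg_v+m(W)\le4\varepsilon z(W)+m(W).\tag{9}$$

If $H$ is empty, stop and put $x'=0$. Otherwise apply lemma 2.1. If it returns a thin set $U$, then $y(U)>\varepsilon2^{-\ell}\ge1/M$ and a) holds. If it returns a list of clusters, there are two cases.

If $K_1\le\gamma Z$, find the set $T$ of lemma 2.2 by enumeration, add it to $S$, and delete $N[T]$ from $H$. Since $z(N[T])\le(1+\varepsilon)|T|$, (9) shows that $F$ decreases by at most $(\gamma+15\varepsilon)|T|$. Then return to the two operations above.

If $K_1>\gamma Z$, then $\tau>1$ and $K_2\le\tau\gamma Z$ by (7). Stop, and let $x'$ be the vector of lemma 2.3.

When the process stops, $F\le(\gamma+15\varepsilon)f_\tau(x')$ by (8). Let $x$ be the sum of $x'$ and the characteristic vector of $S$. The support of $x'$ avoids $N[S]$, so $f_\tau(x)=|S|+f_\tau(x')$. Therefore
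$$\Phi(y)\le(\gamma+15\varepsilon)|S|+F\le(\gamma+15\varepsilon)f_\tau(x).\qquad■$$

Taking $\tau=1$ and $y=\hat e/d$ gives a strengthening of Turán's bound.

**COROLLARY 2.1.** *If $G$ has average degree $d>0$ and every set of more than $d/M$ vertices contains a stable set of size $M$, then*
$$\alpha(G)\ge\frac{4}{1+60\varepsilon}\cdot\frac nd.$$

No constant larger than four is possible, however large $M$ is. To see this, let $s=M^3$ and let $h$ be a large multiple of $s$. Partition each line (row or column) of an $h\times h$ array, independently and uniformly at random, into numbered parts of size $s$. Join two cells if they lie in different parts of a common line. Then $n=h^2$ and $d=2(h-s)$.

By König's theorem a thin set is covered by fewer than $M$ lines. It has fewer than $M$ cells in each part, so its size is at most $M^2h/s\le d/M$. On the other hand, a stable set meets at most one part of each line. Hence
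$$\Pr(\alpha(G)\ge t)\le h^{2h}\binom{h^2}{t}(s/h)^{2t}\le h^{2h}(3s^2/t)^t.$$
For fixed $\delta>0$ and $t=\lceil(2+\delta)h\rceil$ this tends to zero, so some outcome has $\alpha(G)\le(4+2\delta)n/d$.

## 3. Convex Quadratic Programming Approximation of $\upsilon_G(\tau)$

An optimal solution of a convex member of the family may put too much weight on a thin set. In that case theorem 2.1 can supply a cutting plane.

**ALGORITHM 3.1.** [**Input:** an integer $k\ge\tau M^2$ and a graph $G\in\mathcal G_k$. **Output:** a vector $x\ge0$.]

**BEGIN**

1. **Set** $\mathcal P=\{x\in\mathbb R^n:x\ge0\}$.
2. Compute the maximizer $\bar x$ of $f_{k+1}$ on $\mathcal P$.
3. Apply theorem 2.1 to $y=\bar x/(k+1)$.
4. **If** it returns a thin set $U$ **then** add the constraint $x(U)\le\tau(M-1)$ to $\mathcal P$ and **go to** step 2, **else** output the vector $x$ which it returns.

**END.**

**THEOREM 3.1.** *Fix a rational $\tau\ge1$ and an integer $\ell\ge20$. For $k\ge\tau16^\ell$ and $G\in\mathcal G_k$, algorithm 3.1 runs in time polynomial in $n$ and $k$, and its output satisfies*
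$$f_\tau(x)\le\upsilon_G(\tau)\le\Big(\frac{\tau}{(\tau+1)^2}+\frac{16}{\ell}\Big)k\,f_\tau(x).$$
*For $\tau=1$ it finds a stable set $S$ with $\alpha(G)\le(1/4+16/\ell)\,k\,|S|$.*

*Proof.* Let $x^*$ be optimal for $(P_G(\tau))$. By (1), every vertex $v$ in its support has $x^*_v+x^*(N(v))\le\tau$. Given a thin set $U$, take a maximal stable subset of the intersection of $U$ with this support. It has at most $M-1$ vertices, and their closed neighborhoods cover the intersection. Hence $x^*(U)\le\tau(M-1)$, and $x^*$ always belongs to $\mathcal P$. At termination we therefore have
$$\upsilon_G(\tau)\le f_{k+1}(x^*)\le f_{k+1}(\bar x)\le(k+1)\Phi(y)\le(k+1)(\gamma+15\varepsilon)f_\tau(x).$$
Since $\gamma+15\varepsilon\le1\le\varepsilon k$, the stated ratio follows.

It remains to bound the running time. All eigenvalues of $A_G/(k+1)+I_n$ are at least $1/(k+1)$. Thus step 2 is a strictly convex quadratic program with rational data, and can be solved exactly in polynomial time (Kozlov et al, 1980). The optimality of $\bar x$ also gives
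$$f_{k+1}(\bar x)-f_{k+1}(x')\ge\frac{\|\bar x-x'\|^2}{k+1}\qquad\forall x'\in\mathcal P.$$
A set $U$ returned in step 3 has $\bar x(U)>(k+1)/M>\tau M$. The next maximizer is therefore at distance at least $1/\sqrt n$ from $\bar x$, and the optimal value drops by at least $1/(n(k+1))$. This value always lies in $[0,n]$, so at most $n^2(k+1)$ constraints are added. ■

Theorem 2.1 also yields the unweighted case of the known ratio $(1/4+o(1))k$ for $K_{1,k+1}$-free graphs. Take $\tau=1$, start from $\mathcal P=\{x:0\le x\le\hat e,\ A_Gx\le k\hat e\}$, and replace $f_{k+1}$ by $\hat e^Tx+(\hat e^Tx-\|x\|^2)/(k+1)$. On $\mathcal P$ this function is at most $(k+1)\Phi(x/(k+1))$. The same proof then applies, with $x^*$ the characteristic vector of a maximum stable set.

## 4. Recognition of Graphs with Exactly or Nearly Convex-QP Stability Number

Cardoso and Luz asked whether graphs with convex-QP stability number can be recognized in polynomial time, and whether every adverse graph has this property. Both questions are listed as open in (Cardoso, 2018). A graph without isolated vertices is *adverse* if its least eigenvalue and its Luz bound are integers, and neither changes when any one neighborhood $N(v)$ is deleted. Classical constructions suffice to answer these questions.

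**THEOREM 4.1.** *Deciding whether a 6-regular graph with least eigenvalue $-3$ has convex-QP stability number is NP-complete. Furthermore, there is an adverse graph of order 36 without convex-QP stability number.*

*Proof.* Consider a family of triples on $p$ points, any two sharing at most one point, with every point in the same positive number of triples. Let $X$ be its triple-point incidence matrix and $G$ its intersection graph. Then $A_G+3I=XX^T$ and
$$f_3(x)=\tfrac13\big(p-\|X^Tx-\hat e\|^2\big).$$
Hence $\upsilon_G(3)=p/3$, and this equals $\alpha(G)$ exactly when some of the triples partition the points.

Given a cubic graph $H$, take the triples $\{uv,(u,i),(v,i)\}$ with $uv\in E(H)$ and $i\in\{1,2,3\}$. Here $G$ is the Cartesian product of the line graph of $H$ with $K_3$, so it is 6-regular with least eigenvalue $-2-1=-3$. A partition exists exactly when $H$ is 3-edge-colorable, which is NP-complete to decide (Holyer, 1981). Membership in NP is clear, since a stable set attaining the bound is a certificate.

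Next take the 36 triples $\{(1,i),(2,j),(3,i+j)\}$ with $i,j\in\mathbb Z_6$. They lie on 18 points, so $\lambda_{min}(A_G)=-3$ and $\upsilon_G(3)=6$. Summing over a partition would give $3+3\equiv3\pmod6$, so $\alpha(G)<6$. Deleting $N(v)$ leaves $v$ and 20 triples on the other 15 points, each point lying in four of them. The least eigenvalue is still $-3$ and the bound is still $1+5=6$. Thus $G$ is adverse. ■

We now show that it is hard even to distinguish graphs which almost attain the convex bound from graphs which miss it by the factor in theorem 3.1.

A *unique game* consists of a bipartite multigraph with sides $W'$ and $W$, a set of $R$ labels, and a permutation $\pi_e$ of the labels for each edge $e$. A labeling of the vertices satisfies $e=wu$, where $w\in W'$ and $u\in W$, if $\pi_e$ maps the label of $w$ to that of $u$. The *value* of the game is the largest fraction of edges satisfied by one labeling. The Unique Games Theorem (OpenAI, 2026a) states that, for every $\eta\in(0,1/2)$, there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$. The following reduction does not itself depend on that theorem.

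**THEOREM 4.2.** *Let $\tau\ge1$ be an integer, let $0<\delta<1$, and let $k$ be sufficiently large. There is an $\eta>0$ such that, for every fixed $R$, a randomized polynomial-time algorithm transforms a unique game with $R$ labels into a graph $G\in\mathcal G_k$ and a number $Q\ge\upsilon_G(k)$ with the following properties.*

*a) If the value is at least $1-\eta$, then $\alpha(G)\ge(1-\delta)Q$ with probability at least $0.8$.*

*b) If the value is at most $\eta$, then $\upsilon_G(\tau)\le(1+\delta)\dfrac{Q}{\gamma(\tau)k}$ with probability at least $0.9$.*

*Proof.* Put
$$r=\tau+1,\qquad\beta=\frac{\delta}{\tau+24},\qquad D=\lfloor k/r\rfloor,\qquad d=\lfloor(1-\beta)D\rfloor,\qquad\Lambda=\Big\lceil\frac{D+\tau}\beta\Big\rceil.$$
We take $k$ so large that $d\ge\max\{r,(1-2\beta)k/r\}$ and $\beta^3D\ge r$. The number $\eta\le\beta/r$ will be chosen independently of $R$. Given $R$, we choose a large integer $g\ge2$, and then a large multiple $K$ of $r$.

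*Construction.* Replace each $u\in W$ by $K\deg(u)$ copies, called *sites*, and let $h$ be the total number of sites. A *point* is a pair (site, label). A random *link* is obtained as follows. Choose $w\in W'$ with probability proportional to its degree, and a uniform label $b$. Independently for $i=1,\dots,r$, choose a uniform edge $e_i=wu_i$ at $w$ and a uniform site $s_i$ of $u_i$. The link is the $r$-tuple of points $(s_i,\pi_{e_i}(b))$. Each $e_i$ is uniform over all edges, and each entry of the link is uniform over the $hR$ points.

Sample $L=hRd/r$ independent links. Discard every link which

- (i) repeats a site, or lies on a cycle with at most $g$ links in the site-link incidence graph; or
- (ii) has a point belonging to more than $D$ sampled links.

The vertices of $G$ are the remaining links. Two of them are adjacent if they contain different points at the same site. Put $Q=hk/r^2$.

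Let $X$ and $Y$ be the incidence matrices of the remaining links with the sites and with the points. Two remaining links share at most one site, so
$$A_G=XX^T-YY^T.$$
The row sums of $YY^T$ are at most $rD\le k$. Hence
$$x^T(A_G+kI)x\ge\|X^Tx\|^2\ge\frac{r^2}{h}(\hat e^Tx)^2$$
for all $x$. This shows that $G\in\mathcal G_k$ and $\upsilon_G(k)\le Q$.

*Proof of a).* The expected number of sampled links visiting two given distinct sites $s,s'$ is at most $rRd/K$. For fixed $s$, the sum of these expectations over $s'$ is at most $rRd$. Counting paths between two sites of a given link, we see that (i) applies to it with probability at most $gr^2(rRd)^g/K$. For large $K$, at most $\beta h$ links are therefore discarded by (i) in expectation.

Given the choices defining one link, each of its points lies in a binomial number of other links, with mean at most $d$. By Chebyshev's inequality, (ii) applies with conditional probability at most $r/(\beta^2D)\le\beta$.

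Fix a labeling of value at least $1-\eta$. Call a link *good* if $b$ is the label of $w$ and all of $e_1,\dots,e_r$ are satisfied. This has probability between $(1-\beta)/R$ and $1/R$. For large $K$, there are at least $(1-2\beta)hd/r$ good links with probability at least $0.9$. The expected number of discarded good links is at most $2\beta hd/r$, so with probability at least $0.9$ there are at most $20\beta hd/r$ of them. The remaining good links form a stable set. With probability at least $0.8$, therefore,
$$\alpha(G)\ge(1-22\beta)hd/r\ge(1-24\beta)Q.$$

*Proof of b).* Call a set of points *narrow* if it has at most $\Lambda$ points at each site. We first show that, for a fixed narrow set $P$,
$$\Pr(\text{a random link has at least two entries in }P)\le r^2\Lambda^2\eta/R.\tag{10}$$
The set $P$ is covered by $\Lambda$ labelings of the sites. Take two such labelings $\varphi,\psi$, possibly equal, and two positions $i\ne j$. The probability that entry $i$ agrees with $\varphi$ and entry $j$ agrees with $\psi$ is
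$$\frac1R\Pr\big(\pi_{e_i}^{-1}\varphi(s_i)=\pi_{e_j}^{-1}\psi(s_j)\big).$$
Label each $u\in W$ by the value of $\psi$ at a random site of $u$. Independently, label each $w\in W'$ by $\pi_e^{-1}\varphi(s)$, for a random edge $e=wu$ and a random site $s$ of $u$. The last probability is the expected fraction of edges satisfied by this labeling, so it is at most $\eta$. This proves (10).

Next we prove that the following holds with probability at least $0.9$.

> $(*)$ For every narrow set $P$, all but at most $\beta h$ vertices of $G$ can each be assigned $\tau$ of their $r$ points, so that no point of $P$ is assigned twice.

Given $P$, take a maximal set $T\subseteq V(G)$ whose incidence graph with $P$ is a forest. Root each component which contains points at one of them. Assign to each link of $T$ all its points except its parent, or any $\tau$ of its points if it misses $P$. A point of $P$ is then assigned only to its own parent. So if $(*)$ fails for $P$, at least $t=\lceil\beta h\rceil$ vertices of $G$ lie outside $T$.

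Each of these vertices closes a cycle when added to the forest. Replacing points by their sites turns this cycle into a closed trail, so by (i) it has more than $g$ points. Let $P'\subseteq P$ consist of the points in the components with more than $g$ points. These components have at most $\Lambda h/g$ roots, and there are $t$ links outside $T$ with two entries in $P'$. We bound the expected number of such configurations.

- There are at most $(3Rg/\Lambda)^{\Lambda h/g}$ possible sets of roots. This is at most $2^h$ when $g$ is large.
- Explore the components from their roots in breadth-first order. At each point, record the number of child links, which is at most $D$, and the positions of the child points within each of them. Each point has at most $2^{k+1}$ possible records, so there are at most $2^{(k+1)\Lambda h}$ patterns.
- Fix the roots and the pattern. Each successive link must contain a point determined by the roots and the earlier links. There are at most $L$ choices for its index, and each succeeds with probability at most $r/(hR)=d/L$. The expected number of realizations by distinct links is thus at most $d^{D\Lambda h}$.
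- A realization determines $P'$, and the other sampled links are independent of it. If $P'$ is narrow, then by (10) the probability that $t$ of them have two entries in $P'$ is at most
$$\binom Lt\Big(\frac{r^2\Lambda^2\eta}R\Big)^t\le\Big(\frac{3k\Lambda^2\eta}{\beta}\Big)^{t}.$$

Put $B=2(2^{k+1}d^D)^\Lambda$. This number depends on neither $R$ nor $\eta$, so we may choose $\eta$ with $B(3k\Lambda^2\eta/\beta)^\beta\le0.1$. Then $(*)$ fails with probability at most $0.1^h$.

Assume $(*)$, and let $x$ be optimal for $(P_G(\tau))$. By (1), $0\le x\le\hat e$. Define the *load* of a point as the sum of $x$ over the vertices containing it. Suppose that a vertex $a$ with $x_a>0$ visits a site. Its own point there has load at most $D$, and the other points there have total load at most $x(N(a))\le\tau$. Hence the set $P$ of points with load greater than $\beta$ is narrow.

Apply $(*)$ to $P$. For each site $s$, let $E_s$ be the set of vertices assigned a point at $s$, and put $\xi_s=x(E_s)$. Two distinct nonadjacent vertices of $E_s$ are assigned the same point, which must lie outside $P$. Also, two vertices share at most one site. Therefore
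$$x^TA_Gx\ge\sum_s\Big(\xi_s^2-\sum_{a\in E_s}x_a^2-\beta\xi_s\Big).$$
Apart from at most $\beta h$ exceptions, each vertex lies in exactly $\tau$ of the sets $E_s$. Since $2x_a-x_a^2\le1$, we obtain
$$\begin{aligned}\tau\,\upsilon_G(\tau)&=\tau\sum_a(2x_a-x_a^2)-x^TA_Gx\\&\le\tau\beta h+\sum_s\big((2+\beta)\xi_s-\xi_s^2\big)\\&\le\tau\beta h+(1+\beta/2)^2h\ \le\ (1+\delta)h.\end{aligned}$$
As $h/\tau=Q/(\gamma(\tau)k)$, this proves b). ■

Since $\alpha(G)\le\upsilon_G(\tau)$, the two cases of theorem 4.2 separate the values of $\upsilon_G(\tau)$ by a factor $\frac{1-\delta}{1+\delta}\gamma(\tau)k$. As $\delta$ is arbitrary, the Unique Games Theorem gives the converse of theorem 3.1.

**COROLLARY 4.1.** *Let $\tau\ge1$ be an integer, let $\delta>0$, and let $k$ be sufficiently large. By the Unique Games Theorem, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\upsilon_G(\tau)$ on $\mathcal G_k$ within a factor $(\gamma(\tau)-\delta)k$. In particular, none approximates $\alpha(G)$ on $\mathcal G_k$ within a factor $(1/4-\delta)k$.*

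## 5. Conclusions and Open Problems

On graphs with least eigenvalue at least $-k$, a sequence of convex quadratic programs followed by rounding improves the ratio $k/\tau$ of a single convex program by a factor approaching $(1+1/\tau)^2$ as $k\to\infty$. For integer $\tau$, under the hypotheses of corollary 4.1, no polynomial-time method does asymptotically better. The two bounds meet at the same structure. The square in the identity preceding (7) vanishes when adjacent vertices share a fraction $1/(\tau+1)$ of their neighborhoods, and in the reduction each neighborhood is divided among $\tau+1$ sites.

For noninteger $\tau$, monotonicity of $\upsilon_G$ and our two theorems place the optimal constant between $\gamma(\lceil\tau\rceil)$ and $\gamma(\tau)$, and its value remains open. Theorem 3.1 needs very large $k$, and it gives no information about the best ratio on, say, $\mathcal G_3$. Finally, theorem 4.2 a) only guarantees that the convex bound is attained approximately. We do not know whether stable sets can be approximated with a ratio asymptotically below $k/4$ in the graphs of $\mathcal G_k$ which attain it exactly.
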